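# Byzantine-Robust Coded Training without an Error Floor: Modular Gradient Coding for Every Load and Bit Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed training (DT) in which each of $N$ devices stores the whole dataset, computes at most $d$ of its $N$ subset gradients per iteration, and uploads $b$ bits. A changing fraction $\alpha<1/2$ of the devices is Byzantine. In this model, compressive cyclic gradient coding (Com-LAD) is known to converge to an error floor, provided that heterogeneity is bounded and compression is mild. We remove the floor and both provisos. Our method, modular gradient coding (MGC), attains an average squared gradient norm of $O(RL\Delta/T)$ for every $d$ and $b$. It assumes only that the total loss is $L$-smooth with initial gap $\Delta$. For fixed $\alpha$ and model dimension $Q$, the overhead is $R=1+(1+Q/b)\ln(2N/d)/d$. A variant withstands attackers who choose their targets after seeing the task assignment. We also prove lower bounds for all randomized protocols in high dimension. For fixed $\alpha$, they match up to constants when $b=\Omega(Q)$, and within a factor $O(\ln(2N/d))$ otherwise.

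## I. Introduction

Distributed training (DT) divides gradient computation among devices that report to a server. This arrangement faces two obstacles. First, Byzantine devices can report arbitrary values. Robust aggregation limits their influence, but leaves an error that grows with the disagreement among honest devices. Exact gradient codes eliminate this error, but need a computational load proportional to the number of attackers. Second, the uplink is limited, and compression makes honest messages disagree even more.

Li, Allouah, Guerraoui, Skoglund and Xiao [1] address both obstacles with Com-LAD. Each device averages $d$ randomly assigned subset gradients and applies an unbiased compressor with variance parameter $\delta$. The server then uses a $\kappa$-robust aggregation rule. Their main theorem has three limitations:

- It needs a bound $\beta^2$ on the heterogeneity of the subsets.
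- Its hypothesis implies $4\kappa\delta N<d$, which excludes every load once $\kappa\delta\ge1/4$.
- Its bound contains a floor proportional to $\beta^2$, which is positive unless $\beta=0$, or $d=N$ and $\delta=0$.

**Contributions.** We show that the same storage, load and uplink suffice to avoid all three.

1. For fixed $\alpha<1/2$, modular gradient coding (MGC) achieves
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(x^t)\|^2=O\!\left(\Big(1+\frac{(1+\delta)\ln(2N/d)}{d}\Big)\frac{L\Delta}{T}\right)$$
with the bit budget of any compressor allowed in [1]. This holds even for $d=1$, with arbitrary heterogeneity and attackers that change in every iteration.
2. A variant retains the $1/T$ rate against a stronger attacker than the one analyzed in [1].
3. We prove lower bounds for both attackers. With one bit per coordinate and constant $\alpha$, the load needed for the attack-free gradient descent rate is $\Theta(\log N)$ against the first and $\Theta(N)$ against the second.

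The results are theoretical. Our constants are large and have not been optimized.

## II. Related Work

### A. Byzantine-Robust DT

**Robust aggregation rules.** Rules such as those in [2], [3] have a heterogeneity floor, which is unavoidable for robust gradient descent with a general $\kappa$-robust rule [4]. Historical information can remove the error due to sampling noise when identities are fixed or change rarely [5], [6].

**Gradient coding.** DRACO [7] recovers the exact gradient with load $2\alpha N+1$. Interaction and gradient computations at the server reduce the replication to $\alpha N+1$ [8], [9]. Random checks help when the Byzantine set is fixed [10]. DETOX [11] uses majority votes in random groups of logarithmic size, with an error bound that depends on the gradient variance. The methods in [1], [12] combine redundancy with robust aggregation and retain a floor. We borrow repeated blocks from [7] and random voting from [11].

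### B. Communication-Efficient DT

Modulo and lattice quantizers exploit the closeness of two vectors [13], [14]. We apply this idea to a sum that is small although its summands may be huge. Our scale update follows zooming quantization [15], run as an error-tolerant random walk in the spirit of [16]. Lower bounds for worst-case compressors appear in [17]. Ours allow arbitrary $b$-bit encoders, and build on the chain functions and random rotations of [18], [19].

### C. Byzantine-Robust and Communication-Efficient DT

The variance-reduced methods in [20], [21] rely on fixed honest devices and on heterogeneity conditions. The codes in [22], [23] trade load against message length. Against adversaries, such exact codes need replication above $2\alpha N$ [23]. To our knowledge, no earlier method gives a floor-free $1/T$ rate at every load and bit budget under changing identities and unrestricted heterogeneity.

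## III. Problem Model

### A. DT Systems

The training loss is $F=\sum_{k=1}^Nf_k$, where each $f_k:\mathbb R^Q\to\mathbb R$ is differentiable. As in [1], every device stores all $N$ subsets, the server computes no gradients, and the downlink is unrestricted.

In each iteration, the server sends every device an *instruction*. It consists of at most $d$ pairs $(k,x)$, where $1\le d\le N$, and a rule for encoding the gradients $\nabla f_k(x)$. Devices keep no state between iterations, since an earlier corruption could have altered it.

### B. Byzantine Attacks

In iteration $t$, a set $\mathcal B^t$ of at most $\alpha N$ devices sends arbitrary messages. Here $\alpha N$ is an integer and $0<\alpha<1/2$. The attacker knows the losses and the past. It also sees all current instructions and honest messages before sending its own.

- A **non-anticipating** attacker fixes $\mathcal B^t$ before the server's random choices in iteration $t$. This is the setting analyzed in [1], whose Lemma 1 treats the honest tasks as a uniformly random subset.
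- An **anticipating** attacker chooses $\mathcal B^t$ after seeing the instructions.

### C. Communication Bottleneck

Every message has $b\ge1$ bits. Com-LAD instead specifies a compressor satisfying
$$\mathbb E\,\mathcal C(g)=g,\qquad \mathbb E\|\mathcal C(g)-g\|^2\le\delta\|g\|^2. \tag{1}$$
Corollary 1 relates the two descriptions.

### D. Objective

We seek a small $\mathbb E\|\nabla F\|^2$ after $T$ iterations, counting every communication round as an iteration. Throughout, $C$, $c$ and asymptotic notation involve only absolute constants unless stated otherwise. We write $\ell=\ln(2N/d)$.

## IV. Proposed Method against Non-Anticipating Attacks

Partition the subsets into $n=\lceil N/d\rceil$ blocks of size at most $d$. Let $G_j(x)$ be the sum of the gradients in block $j$. Let $q$ be the least power of two with $q\ge2\sqrt n$, and set
$$M=C_0Q,\qquad \rho=\Big(\frac{\sin(\pi/q)}{\pi/q}\Big)^n,$$
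where $C_0$ is a sufficiently large absolute integer.

The server keeps a model $x$ and a scale $\lambda>0$. Both stay fixed during an *epoch* of several iterations. At the start of an epoch, it draws independent vectors $a_m\sim\mathcal N(0,I_Q)$ and dithers $\xi_{jm}$ uniform on $[0,1)$. The *word* of block $j$ is
$$w_{jm}=\Big\lfloor\frac{q\langle a_m,G_j(x)\rangle}{2\pi\lambda}+\xi_{jm}\Big\rfloor \bmod q,\qquad m=1,\dots,M. \tag{2}$$
It has $W=M\log_2q=O(Q\ell)$ bits, however large $G_j(x)$ is. Any device can compute it with load $d$.

**Collecting the words.** We use asymptotically good binary codes [24]. There is an absolute $\theta>0$ such that, for every $h\ge1$, some code with $h$ information bits and length $r\in[h,Ch]$ corrects up to $\theta r$ errors in polynomial time. Put
$$p_0=5\cdot10^{-5},\qquad D=\ln\frac1{4\alpha(1-\alpha)}.$$
Let $s$ be the least odd integer with $s\ge4/(\theta D)$, and take
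$$h=\Big\lceil\max\Big\{\frac Wb,\ \frac{4\ln(n/p_0)}{\theta Ds}\Big\}\Big\rceil .$$

Pad each word to $b$ rows of $h$ bits and encode every row. The $r$ resulting columns are $b$-bit *symbols*. Create $s$ tasks for each symbol, and split the $nrs$ tasks into $\lceil nrs/N\rceil$ fixed batches of size at most $N$.

Each iteration assigns one batch to distinct devices, uniformly at random. A device computes its block's word and returns the requested symbol. At the end of the epoch, the server takes bitwise majorities and decodes the rows.

**Updating the model.** From the decoded words, the server forms
$$\phi_m=\frac{2\pi}q\sum_{j=1}^n\Big(w_{jm}-\xi_{jm}+\frac12\Big),\quad
\hat c=\frac1{\rho M}\sum_m\cos\phi_m,\quad
\hat v=\frac1{\rho M}\sum_ma_m\sin\phi_m. \tag{3}$$

> **Algorithm 1: MGC.** Start from $x=x^0$ and $\lambda=\lambda_0$. In each epoch:
> 1. Draw the $a_m$ and $\xi_{jm}$, collect the words (2), and compute (3).
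> 2. If $\hat c<0.12$, replace $\lambda$ by $2\lambda$.
> 3. If $\hat c>0.9$, replace $\lambda$ by $\lambda/2$.
> 4. Otherwise, replace $x$ by $x-\dfrac{\lambda}{5L}\dfrac{\hat v}{\|\hat v\|}$, with no move if $\hat v=0$.

**Remark 1.** Reduction modulo $q$ commutes with summation, so heterogeneity cancels in (3). The statistic $\hat c$ tests whether $\lambda$ is comparable to $\|\nabla F(x)\|$. When it is, $\hat v$ gives a descent direction. A corrupted epoch can only take a short step or change the scale by a factor of two. Hence a small constant failure probability suffices, and the redundancy need not grow with $T$.

## V. Proposed Method against Anticipating Attacks

Only the collection of the words changes. Assume $2^b\ge N$, and regard a word as $h=\lceil W/b\rceil$ elements of $\mathbb F_{2^b}$. Cut it into pieces of
$$h'=\min\{h,\ N-2\alpha N\}$$
symbols, padding the last piece. Encode each piece with a Reed–Solomon code of length $h'+2\alpha N\le N$, which corrects $\alpha N$ errors. Assign the symbols of a piece to distinct devices in a single iteration, and pack as many pieces into each iteration as fit.

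## VI. Convergence Analysis

We keep two of the three assumptions of [1] and omit bounded heterogeneity.

**Assumption 1.** $\nabla F$ is $L$-Lipschitz.

**Assumption 2.** $F\ge F^*$ and $F(x^0)-F^*\le\Delta$.

For the two attackers, define
$$R_{\rm na}=1+\frac{\ell}{(1-2\alpha)^2d}\Big(\frac Qb+\frac1{\ln(1/\alpha)}\Big),\qquad
R_{\rm an}=1+\frac1d\Big(\frac{Q\ell}{(1-2\alpha)b}+\alpha N\Big).$$

**Lemma 1.** Let $z=\|\nabla F(x)\|/\lambda$. When (3) is computed from the true words,
$$\mathbb E\hat c=e^{-z^2/2},\qquad \mathbb E\hat v=e^{-z^2/2}\,\frac{\nabla F(x)}\lambda,\qquad
\operatorname{Var}\hat c\le\frac4M,\qquad \mathbb E\|\hat v-\mathbb E\hat v\|^2\le\frac{4Q}M.$$

*Proof.* See Appendix A.

**Lemma 2.** Against a non-anticipating attacker, the scheme of Section IV uses $O(R_{\rm na})$ iterations per epoch. Given the past, it recovers all words with probability at least $1-p_0$. The scheme of Section V uses $O(R_{\rm an})$ iterations and always recovers all words.

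*Proof.* See Appendix B.

**Lemma 3.** Define
$$\psi=\lambda^2+\frac{\|\nabla F(x)\|^3}{\lambda},\qquad \Phi=L(F(x)-F^*)+\frac{\psi}{2000}.$$
The value $\Phi^+$ after one epoch satisfies $\mathbb E[\Phi^+\mid\text{past}]\le\Phi-\psi/40000$.

*Proof.* See Appendix C.

**Theorem 1 (Convergence of MGC).** Let Assumptions 1 and 2 hold. Set $R=R_{\rm na}$ for a non-anticipating attacker. Set $R=R_{\rm an}$ for an anticipating attacker, assuming $2^b\ge N$. For every $\lambda_0>0$, the server's model $x^t$ in iteration $t$ satisfies
$$\sum_{t=0}^\infty\mathbb E\|\nabla F(x^t)\|^2\le CR\Big(L\Delta+\lambda_0^2+\frac{\|\nabla F(x^0)\|^3}{\lambda_0}\Big).$$
In particular, $\nabla F(x^t)\to0$ almost surely. With $\lambda_0=\sqrt{2L\Delta}$, for every $T$,
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(x^t)\|^2\le\frac{CRL\Delta}T.$$

*Proof.* Since $\Phi\ge0$, summing Lemma 3 over epochs gives $\sum\mathbb E\psi\le40000L\Delta+20\psi_0$. Also $\psi=\lambda^2(1+z^3)\ge\lambda^2z^2=\|\nabla F(x)\|^2$. Each epoch lasts $O(R)$ iterations by Lemma 2, which proves the first bound. For the second, use $\|\nabla F(x^0)\|^2\le2L\Delta$. ∎

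**Corollary 1.** Suppose that a compressor satisfying (1) uses $b$ bits. For $\alpha$ bounded away from $1/2$, MGC with the same $b$ and $d$ attains the rate
$$O\!\left(\Big(1+\frac{(1+\delta)\ell}d\Big)\frac{L\Delta}T\right)$$
against non-anticipating attacks.

*Proof.* See Appendix D.

Unlike Theorem 1 of [1], this bound has no floor, does not involve $\beta$, and restricts neither $\delta$ nor $d$. The next theorem shows how far it can be improved. Define
$$\underline R_{\rm na}=1+\frac1d\Big(\frac Qb+\frac{\ln N}{\ln(1/\alpha)}\Big),\qquad
\underline R_{\rm an}=1+\frac1d\Big(\frac Qb+\alpha N\Big).$$

**Theorem 2 (Lower bounds).** Suppose that
$$0<\epsilon^2\le cL\Delta,\qquad Q\ge C\frac{L\Delta}{\epsilon^2}\ln\frac{NL\Delta}{\epsilon^2}.$$
Let $\underline R$ be $\underline R_{\rm na}$ or $\underline R_{\rm an}$, according to the attack model. Consider any randomized protocol in the model of Section III that outputs $\hat x$ after $T\le c\,\underline R\,L\Delta/\epsilon^2$ iterations. Then there are losses satisfying Assumptions 1 and 2, and an attack, for which
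$$\mathbb E\|\nabla F(\hat x)\|^2>\epsilon^2.$$

*Proof.* See Appendices E and F.

For $\alpha$ bounded away from $1/2$, the Byzantine terms of the two theorems agree up to constants. The communication terms differ by a factor $O(\ell)$. In particular, for constant $\alpha$ and $b=\Omega(Q)$, the optimal iteration counts in high dimension are
$$\Theta\!\left(\Big(1+\frac{\ln N}d\Big)\frac{L\Delta}{\epsilon^2}\right)\qquad\text{and}\qquad\Theta\!\left(\frac Nd\,\frac{L\Delta}{\epsilon^2}\right)$$
for non-anticipating and anticipating attacks, respectively (with $2^b\ge N$ in the second case).

The hard losses have finite but very large heterogeneity. Theorem 2 therefore concerns guarantees that, like Theorem 1, are uniform in $\beta$.

## VII. Conclusions

Coding the modular sketches of block gradients removes the error floor, the heterogeneity assumption and the compression restriction from the guarantee of Com-LAD. The resulting dependence on the number of attackers is optimal in both attack models when $\alpha$ is bounded away from $1/2$. We have not closed the factor $\ln(2N/d)$ in the communication term for $b\ll Q$. Reducing the constants and the $O(Q^2)$ arithmetic cost of the dense sketch also remains open.

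## References

[1] C. Li, Y. Allouah, R. Guerraoui, M. Skoglund, M. Xiao, "Byzantine-robust and communication-efficient distributed training: Compressive and cyclic gradient coding," arXiv:2603.28780.

[2] D. Yin, Y. Chen, K. Ramchandran, P. Bartlett, "Byzantine-robust distributed learning: Towards optimal statistical rates," ICML, 2018.

[3] Y. Allouah et al., "Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity," AISTATS, 2023.

[4] B. Ruan, X. Wang, Y.-F. Liu, "Byzantine-robust distributed SGD: A unified analysis and tight error bounds," arXiv:2604.10179.

[5] S. P. Karimireddy, L. He, M. Jaggi, "Learning from history for Byzantine robust optimization," ICML, 2021.

[6] R. Dorfman, N. Yehya, K. Y. Levy, "Dynamic Byzantine-robust learning," arXiv:2402.02951.

[7] L. Chen, H. Wang, Z. Charles, D. Papailiopoulos, "DRACO," ICML, 2018.

[8] C. Hofmeister, L. Maßny, E. Yaakobi, R. Bitar, "Byzantine-resilient gradient coding through local gradient computations," IEEE Trans. Inf. Theory, 2025.

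[9] A. Wüllner, C. Hofmeister, L. Massny, "A unifying perspective on Byzantine-resilient gradient coding," arXiv:2612.48108.

[10] N. Gupta, N. H. Vaidya, "Randomized reactive redundancy for Byzantine fault-tolerance in parallelized learning," arXiv:1912.09528.

[11] S. Rajput, H. Wang, Z. Charles, D. Papailiopoulos, "DETOX," NeurIPS, 2019.

[12] C. Li, M. Xiao, M. Skoglund, "Coded robust aggregation for distributed learning under Byzantine attacks," arXiv:2506.01989.

[13] Y. Lu, C. De Sa, "Moniqua: Modulo quantized communication in decentralized SGD," ICML, 2020.

[14] P. Davies et al., "New bounds for distributed mean estimation and variance reduction," ICLR, 2021.

[15] R. Brockett, D. Liberzon, "Quantized feedback stabilization of linear systems," IEEE Trans. Autom. Control, 2000.

[16] U. Feige, P. Raghavan, D. Peleg, E. Upfal, "Computing with noisy information," SIAM J. Comput., 1994.

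[17] X. Huang, Y. Chen, W. Yin, K. Yuan, "Lower bounds and nearly optimal algorithms in distributed learning with communication compression," NeurIPS, 2022.

[18] Y. Carmon, J. Duchi, O. Hinder, A. Sidford, "Lower bounds for finding stationary points I," Math. Program., 2020.

[19] Y. Arjevani et al., "Lower bounds for non-convex stochastic optimization," arXiv:1912.02365.

[20] E. Gorbunov, S. Horváth, P. Richtárik, G. Gidel, "Variance reduction is an antidote to Byzantines," ICLR, 2023.

[21] Y. Li, C. Liu, Y. Yi, "Accelerating Byzantine-robust distributed learning with compressed communication via double momentum and variance reduction," arXiv:2603.15144.

[22] M. Ye, E. Abbe, "Communication-computation efficient gradient coding," ICML, 2018.

[23] T. Jahani-Nezhad, M. A. Maddah-Ali, "Optimal communication-computation trade-off in heterogeneous gradient coding," arXiv:2103.01589.

[24] D. Spielman, "Linear-time encodable and decodable error-correcting codes," IEEE Trans. Inf. Theory, 1996.

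[25] W. Hoeffding, "Probability inequalities for sums of bounded random variables," JASA, 1963.

[26] M. Safaryan, E. Shulgin, P. Richtárik, "Uncertainty principle for communication compression in distributed and federated learning and the search for an optimal compressor," Inf. Inference, 2022.

## Appendix A: Proof of Lemma 1

For any real $y$ and uniform $\xi\in[0,1)$,
$$\lfloor y+\xi\rfloor-\xi+\tfrac12=y+U,$$
where $U$ is uniform on $(-1/2,1/2]$ regardless of $y$. Hence, modulo $2\pi$,
$$\phi_m=\frac{\langle a_m,\nabla F(x)\rangle}\lambda+\frac{2\pi}q\sum_jU_{jm},$$
where the $U_{jm}$ are i.i.d. and independent of the $a_m$. The characteristic function of the last term at 1 is
$$\rho\ge\Big(1-\frac{\pi^2}{6q^2}\Big)^n\ge1-\frac{\pi^2}{24}>\frac12.$$
For standard Gaussian $a$, we have $\mathbb Ee^{i\langle a,g\rangle}=e^{-\|g\|^2/2}$ and $\mathbb E[ae^{i\langle a,g\rangle}]=ig\,e^{-\|g\|^2/2}$. These identities give the two means. The variance bounds follow from independence across $m$, $\rho>1/2$ and $\mathbb E\|a_m\|^2=Q$. ∎

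## Appendix B: Proof of Lemma 2

**Non-anticipating attacks.** Fix $m$ tasks, and let $X$ count those assigned to Byzantine devices. Within one iteration, devices are sampled without replacement after $\mathcal B^t$ is fixed. Hoeffding's comparison [25, Theorem 4] bounds the moment generating function for such sampling by that for sampling with replacement. Conditioning successively on the iterations gives
$$\mathbb Ee^{\eta X}\le(1-\alpha+\alpha e^\eta)^m\qquad(\eta\ge0).$$
Taking $e^\eta=(1-\alpha)/\alpha$ yields $\Pr(X\ge m/2)\le e^{-Dm/2}$.

If a word is decoded incorrectly, more than $\theta r$ of its symbols have Byzantine majorities. A union bound over sets of symbols bounds this probability by
$$2^re^{-Ds\theta r/2}\le e^{-Ds\theta r/4}\le p_0/n,$$
using the choices of $s$ and $h$. A union bound over the $n$ words proves the recovery claim.

Since $n\le2N/d$, an epoch lasts at most $1+2Chs/d$ iterations. Moreover,
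$$hs\le s\Big(1+\frac Wb\Big)+\frac{4\ln(n/p_0)}{\theta D}
=O\Big(1+\Big(1+\frac1D\Big)\frac{Q\ell}b+\frac\ell D\Big).$$
It remains to note that $D\ge\frac13(1-2\alpha)^2\ln(1/\alpha)$. For $\alpha\le1/16$, this follows from $D\ge\ln(1/(4\alpha))$. Otherwise it follows from $D=-\ln(1-(1-2\alpha)^2)\ge(1-2\alpha)^2$.

**Anticipating attacks.** Each piece suffers at most $\alpha N$ errors and is decoded correctly. There are at most $2nh/h'$ pieces, and at least $N/(2(h'+2\alpha N))$ fit in an iteration. The epoch length is therefore at most
$$1+\frac8d\Big(h+\frac{2\alpha Nh}{h'}\Big)\le1+\frac8d\Big(\frac h{1-2\alpha}+2\alpha N\Big).$$
Now use $h\le1+W/b$ and $1/(1-2\alpha)\le1+2\alpha N$. The latter holds because $N-2\alpha N\ge1$. ∎

## Appendix C: Proof of Lemma 3

Call an epoch *good* if all words are recovered and both $\hat c$ and $\hat v$ are within $0.01$ of the means in Lemma 1. By Chebyshev's inequality and Lemma 2, an epoch is bad with conditional probability at most
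$$8\cdot10^4/C_0+p_0\le10^{-4}$$
for $C_0$ large enough. Recall that $\psi=\lambda^2(1+z^3)$.

**Any epoch.** Doubling $\lambda$ gives $\psi^+=\lambda^2(4+z^3/2)$, and halving it gives $\psi^+=\lambda^2(1/4+2z^3)$. A move gives $z^+\le z+1/5$ by Assumption 1. In every case $\psi^+\le4\psi$. Smoothness also gives
$$L(F(x^+)-F(x))\le\lambda^2\Big(\frac z5+\frac1{50}\Big)\le0.22\,\psi.$$
Thus $\Phi^+-\Phi\le\psi/4$.

**A good epoch.** There are three cases.

- If $\hat c<0.12$, then $e^{-z^2/2}<0.13$, so $z>2$. Hence $\psi^+\le8\psi/9$.
- If $\hat c>0.9$, then $e^{-z^2/2}>0.89$, so $z<1/2$. Hence $\psi^+\le\psi/2$.
- Otherwise $e^{-z^2/2}\in[0.11,0.91]$, so $0.4\le z\le2.2$ and $\|\mathbb E\hat v\|\ge0.044$. The cosine of the angle between $\hat v$ and $\nabla F(x)$ is then at least $0.034/0.054>1/2$. Since $\psi\le12\lambda^2$,
$$L(F(x^+)-F(x))\le\lambda^2\Big(-\frac z{10}+\frac1{50}\Big)\le-\frac{\lambda^2}{50}\le-\frac\psi{600}.$$

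In the first two cases, $\Phi^+-\Phi\le-\psi/18000$. In the third, $\Phi^+-\Phi\le-\psi/600+3\psi/2000=-\psi/6000$. Consequently,
$$\mathbb E[\Phi^+-\Phi\mid\text{past}]\le\Big(-\frac{0.9999}{18000}+\frac{10^{-4}}4\Big)\psi\le-\frac\psi{40000}.\qquad∎$$

## Appendix D: Proof of Corollary 1

We use the uncertainty principle of [26], whose proof is short. For $g\sim\mathcal N(0,I_Q)$, (1) gives
$$\mathbb E\Big\|\frac{\mathcal C(g)}{1+\delta}-g\Big\|^2\le\frac{\delta Q}{1+\delta}.$$
The Gaussian rate–distortion bound, which remains valid with shared randomness, implies
$$b\ge\frac Q2\log_2\Big(1+\frac1\delta\Big)\ge\frac Q{2(1+\delta)}.$$
Substitute this into Theorem 1. ∎

## Appendix E: A Hard Function

In a standard chain function [18], weak correlation with one hidden direction can expose the next. We add a gate that requires constant correlation.

Let $u_1,\dots,u_K$ be orthonormal, and write $y_i=\langle u_i,x\rangle$. Given constants $C_1,C_2$, call $x$ *bounded* if $\|x\|^2<C_2K$. A bounded point

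- *skips* $j$ if $y_i\ge1$ for some $i>j$;
- *unlocks* $j$ if $y_j\ge3$ and $\operatorname{dist}(x,\operatorname{span}\{u_1,\dots,u_{j-1}\})\le C_1$.

**Lemma 4.** There are absolute constants $L_0,\Delta_0,C_1,C_2\ge1$ and functions $F_1,\dots,F_K$, where $F_j$ depends on the frame only through $u_1,\dots,u_j$, such that:

1. $\nabla F_K$ is $L_0$-Lipschitz, and $F_K(0)-\inf F_K\le\Delta_0K$.
2. $\|\nabla F_K(x)\|\ge1$ if $x$ is not bounded or $y_K<4$.
3. $\nabla F_K(x)=\nabla F_j(x)$ if $x$ neither skips nor unlocks $j$.

*Proof.* Fix three smooth functions on $\mathbb R$:

- $\zeta$ is nonincreasing, equals 1 on $(-\infty,1/2]$, and equals 0 on $[1,\infty)$.
- $e\ge0$ is supported in $[-3,3]$, is nondecreasing on $(-\infty,2]$, and has $e'\ge3$ on $[-1,2]$.
- $\chi$ is nondecreasing, is zero on $(-\infty,1]$, is constant on $[5,\infty)$, and has $\chi'\ge5+\max|e'|$ on $[2,4]$.

Checking the intervals $(-\infty,-1]$, $[-1,2]$ and $[2,4]$ gives
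$$y-\chi'(y)-e'(y)\le-1\qquad(y\le4). \tag{4}$$
For a constant $r_0\ge1$, define
$$X_j=\sum_{i\le j}\chi(y_i),\qquad V_j=x-\nabla X_j,\qquad
P_j=\sum_{i\le j}\zeta\Big(\sum_{l<i}(4-y_l)_+^2\Big)e(y_i),$$
$$F_j=\frac{\|x\|^2}2-\zeta\Big(\frac{\|x\|^2}{C_2K}\Big)X_j-\zeta\Big(\frac{\|V_j\|^2}{r_0}\Big)P_j. \tag{5}$$

*Property 1.* Suppose $\omega\ge0$ has an $O(1)$-Lipschitz gradient. Then $\|\nabla\omega\|^2=O(\omega)$. Hence the gradient of $\zeta(\omega/r)$ has norm $O(r^{-1/2})$ and Lipschitz constant $O(1/r)$. This applies to $\|x\|^2$, to $\sum_{l<i}(4-y_l)_+^2$, and to
$$\|V_j\|^2=\|x\|^2+\sum_{i\le j}\big(\chi'(y_i)^2-2y_i\chi'(y_i)\big).$$

Term $i$ of $P_j$ is nonzero only if $|y_i|<3$ and $y_l>3$ for all $l<i$. These regions are disjoint, and a nonnegative term has zero gradient wherever it vanishes. So $P_j$, its gradient and the Lipschitz constant of its gradient are all $O(1)$. The corresponding bounds for $X_j$ are $O(K)$, $O(\sqrt K)$ and $O(1)$.

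The product rule now gives Property 1. It also bounds the gradients of the last two terms of (5) by $C\sqrt K$ and $C$, uniformly in $C_2,r_0\ge1$.

*Property 2.* Choose $r_0$ large, and then $C_2$ large. If $\|x\|^2\ge C_2K/2$, the gradient has norm at least $\sqrt{C_2K/2}-C\sqrt K-C\ge1$. Otherwise the first cutoff equals 1 near $x$. If also $\|V_K\|^2\ge r_0/2$, the norm is at least $\sqrt{r_0/2}-C\ge1$.

In the remaining case, both cutoffs equal 1 near $x$. Let $i$ be the first index with $y_i<4$. Earlier terms of $P_K$ do not involve $y_i$, term $i$ has derivative $e'(y_i)$, and later terms are nondecreasing in $y_i$. Therefore $\langle\nabla F_K(x),u_i\rangle\le-1$ by (4).

*Property 3.* If $x$ is not bounded, then $\|V_j\|\ge\|x\|-\sqrt K\max\chi'>\sqrt{r_0}$. Both cutoffs and their gradients vanish, so $\nabla F_j(x)=x$ for every $j$.

Now let $x$ be bounded with $y_i<1$ for all $i>j$. Near $x$, we have $X_K=X_j$ and $V_K=V_j$, and the terms $i>j+1$ of $P_K$ vanish. The product of term $j+1$ with its cutoff is nonnegative. It vanishes at $x$, together with its gradient, unless $y_j>3$ and $\|V_j\|^2<r_0$. In that exceptional case, $x$ unlocks $j$ with $C_1=\sqrt{r_0}+\max\chi'$. ∎

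## Appendix F: Proof of Theorem 2

Put $K=\lfloor L\Delta/(4L_0\Delta_0\epsilon^2)\rfloor\ge2$. The function
$$F(x)=\frac{4\epsilon^2L_0}L\,F_K\Big(\frac{L(x-x^0)}{2\epsilon L_0}\Big)$$
satisfies Assumptions 1 and 2, and its gradient is $2\epsilon\nabla F_K$. It therefore suffices to work with $F_K$ and prove $\mathbb E\|\nabla F_K(\hat x)\|^2\ge0.3$ whenever
$$T\le(K-1)(R+1)/4.$$
In this appendix, $R$ is any one of the following:

- **(a)** $\lfloor Q/(4C_1^2bd)\rfloor$, with no attack;
- **(b)** $\lfloor\ln N/(20d\ln(2/\alpha))\rfloor$, with a non-anticipating attack and $N$ above an absolute constant;
- **(c)** $\lfloor\alpha N/(4d)\rfloor$, with an anticipating attack.

In each attack model, the largest available $R+1$ is $\Omega(\underline R)$. The dimension hypothesis gives $Q\ge C'K\ln(NKQ)$, with $C'$ as large as needed. We also have $R\le\max\{Q,N\}$.

We use the spherical cap bound: if $u$ is uniform on the unit sphere of an $m$-dimensional space, then $\Pr(\langle u,x\rangle\ge t\|x\|)\le e^{-mt^2/2}$ for fixed $x\neq0$.

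### Step 1: Sharing the gradient among the subsets

Given its random seed, the protocol is deterministic. Its possible query points and outputs, over all reply sequences, form a finite set $\mathcal P$ whose size is bounded independently of the seed.

Choose finitely many disjoint open cubes, each with a compact core, such that with probability at least $0.99$ the points of $\mathcal P$ lie in the cores of distinct cubes. A large part of a sufficiently fine grid will do, after a shift that almost surely keeps the points off its faces. Call such seeds *good*.

For each cube $\Gamma$, let $\varphi_\Gamma$ be smooth, supported in $\Gamma$, and equal to 1 near its core. Draw $N$ independent $\mathcal N(0,\sigma^2I)$ vectors and subtract their mean to obtain *masks* $m_{1,\Gamma},\dots,m_{N,\Gamma}$. Independently draw a uniformly random orthonormal frame $u_1,\dots,u_K$. Set
$$f_k(x)=\frac{F_K(x)}N+\sum_\Gamma\varphi_\Gamma(x)\langle m_{k,\Gamma},x\rangle.$$
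Then $\sum_kf_k=F_K$, and the heterogeneity is finite. This is a form of additive secret sharing.

Fix a good seed. At $p\in\mathcal P$, we have $\nabla f_k(p)=\nabla F_K(p)/N+m_k(p)$, with masks independent across points. The masks form an isotropic Gaussian on the subspace of zero-sum arrays. This gives the following shift property.

> **(S)** Adding a fixed array $h$ with $\sum_kh_k(p)=0$ for every $p$ changes the law of the masks by at most $\|h\|/\sigma$ in total variation.

We choose $\sigma$ last. Below, $o(1)$ refers to $\sigma\to\infty$ and is uniform over good seeds.

### Step 2: Stages

Define a *reference run* with a counter $j$, initially 0. The counter becomes 1 once the first instructions are chosen. In each later iteration, it increases by one if some query unlocks its current value. Stop this run if it reaches $K$.

After the counter update, each point queried for the first time is permanently assigned the vectors
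$$g_k(p)=\nabla F_j(p)/N+m_k(p).$$
These replace the true gradients. The attacks below use only the counter, the instructions, the vectors at queried points and private coins. Thus they are defined in both the real and the reference run.

By Lemma 4, the two runs agree unless some query skips the counter value under which it was chosen. To see this when the counter has just increased, note that a point that does not skip $j$ neither skips nor unlocks $j+1$.

In the reference run, a point chosen under counter $j$ is independent of $u_{j+1},\dots,u_K$ given $u_1,\dots,u_j$. The cap bound therefore shows that some query or the output skips its counter with probability at most
$$(NdT+1)K\,e^{-Q/(4C_2K)}\le0.01.$$

Let $\tau_j$ be the iteration in which the counter becomes $j$. Call stage $j$ *short* if $\tau_{j+1}$ exists and $\tau_{j+1}\le\tau_j+R$. Step 3 shows that each stage is short with probability at most $1/2$.

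Reaching $K$ within $T$ iterations requires at least $3(K-1)/4$ short stages. By Markov's inequality, this has probability at most $2/3$. If the counter stays below $K$ and no skip occurs, Lemma 4 gives $\|\nabla F_K(\hat x)\|\ge1$. This happens with probability at least $0.99(1/3-0.01)>0.3$. Averaging over the frame and masks gives a fixed instance with the required bound.

### Step 3: A stage is short with probability at most $1/2$

The claim is trivial for $R=0$, so let $R\ge1$. Condition on $u_1,\dots,u_{j-1}$, on the history through the instructions of iteration $\tau_j$, and on the masks at previously queried points. Call all other points *new*. Their masks are still independent, and $u=u_j$ is uniform on a sphere in dimension at least $Q/2$. A point independent of $u$ unlocks $j$ with probability at most
$$\pi_0=\exp\big(-9Q/(4C_1^2)\big).$$

Freeze the counter at $j$ for the $R$ iterations starting at $\tau_j$, adding idle iterations if necessary. Let $\mathcal U$ be the event that some query in iterations $\tau_j+1,\dots,\tau_j+R$ unlocks $j$. There are at most $NdR$ such queries. Freezing changes nothing before the first unlocking query, so it suffices to bound $\Pr(\mathcal U)$.

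**Case (a).** Let $E_k$ be the event that subset $k$ appears in at most $4dR$ instructions during the $R$ iterations. At least $3N/4$ of these events hold in every run. Therefore
$$\Pr(\mathcal U)\le\frac4{3N}\sum_k\Pr(\mathcal U\cap E_k).$$
Fix $k$. By (S), at a cost of $o(1)$ we may place all of $\nabla F_j(p)$ on subset $k$ at every new point. The other subsets then carry only masks.

Given the masks, a run in $E_k$ is determined by the at most $4dRb$ bits in messages involving $k$. Its queries thus belong to a set of at most $2^{4dRb}NdR$ points that is independent of $u$. Hence
$$\Pr(\mathcal U)\le\tfrac43\,2^{4dRb}NdR\,\pi_0+o(1)\le\tfrac43NdR\,e^{-Q/C_1^2}+o(1)\le\tfrac12.$$

**The attacks in cases (b) and (c).** At the start of the stage, the attacker places labels $1,\dots,\mu$ on independent uniform subsets $k_1,\dots,k_\mu$. For each label and new point, it draws $z_l(p)\sim\mathcal N(0,\sigma I)$. These vectors have scale $\sqrt\sigma$, whereas the masks have scale $\sigma$. Define
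$$\tilde g_k(p)=g_k(p)+\sum_{l:\,k_l=k}z_l(p).$$

A subset is *opened* when it is first assigned to an honest device during the stage. Byzantine devices follow their instructions, except that at new points they use $\tilde g_k$ for subsets still unopened after the current assignment. Thus all replies in an iteration come from one table: $g_k$ for opened subsets and $\tilde g_k$ for the others.

- In case (c), take $\mu=1$. Corrupt all devices assigned subset $k_1$ if there are at most $\alpha N$ of them, and nobody otherwise.
- In case (b), take $\mu=\lceil12N^{0.1}\rceil$. In every iteration, select each device independently with probability $\alpha/2$. Corrupt the selected devices unless there are more than $\alpha N$, in which case corrupt nobody.

In case (b), $R\ge1$ implies $\alpha N\ge2N^{0.95}$ and $dR\le\ln N$. By a Chernoff bound, ignoring the cap costs probability at most $Re^{-\alpha N/6}\le0.01$ for large $N$. We ignore it from now on.

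**An unopened label hides $u$.** Fix $l$, and consider the run that always uses $\tilde g_{k_l}$ for subset $k_l$. It agrees with the frozen run whenever $k_l$ stays unopened.

By (S), move all of $\nabla F_j(p)$ to subset $k_l$. Then shift $z_l(p)$ by $-\nabla F_j(p)$, at a further total variation cost of $O(\sigma^{-1/2})$. The resulting run is independent of $u$. Summing over labels gives
$$\Pr(\mathcal U,\ \text{some labelled subset stays unopened})\le\mu NdR\,\pi_0+o(1)\le0.1. \tag{6}$$

**The labels are hard to find.** Write
$$\tilde g_k=\frac1N\Big(\nabla F_j+\sum_lz_l\Big)+m_k+h_k,\qquad
h_k=\sum_l\Big(\mathbf 1\{k_l=k\}-\frac1N\Big)z_l.$$
The array $h$ is zero-sum, and $\mathbb E\|h\|=O(\sqrt\sigma)$. By (S), at a cost of $o(1)$ we may take $\tilde g$ and $z$ to be independent of the label positions.

Condition on $\tilde g$ and $z$. The instructions are now determined by the *record* of which labels have been opened, on which subsets, and when. We show that all labels are opened with probability at most $1/4$.

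In case (c), the instructions are fixed until $k_1$ is opened. In each iteration, at most $d/\alpha$ subsets are assigned to more than $\alpha N$ devices. The probability is therefore at most $Rd/(\alpha N)\le1/4$.

In case (b), let $Y$ count the subsets still unopened after $R$ iterations. First consider a fixed instruction sequence. At least $N/2$ subsets appear in at most $2dR$ instructions. Each remains unopened with probability at least $(\alpha/2)^{2dR}\ge N^{-0.1}$, so $\mathbb EY\ge N^{0.9}/2$.

Changing one of the $NR$ independent corruption indicators changes $Y$ by at most $d$. McDiarmid's bounded-differences inequality gives
$$\Pr(Y<N^{0.9}/4)\le\exp\Big(-\frac{N^{0.8}}{8Rd^2}\Big)\le\exp\Big(-\frac{N^{0.8}}{8\ln^2N}\Big).$$
There are at most $(NR+1)^\mu$ records, and each determines an instruction sequence. A union bound therefore gives $\Pr(Y<N^{0.9}/4)\le0.1$ for the adaptive run when $N$ is large.

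Next, condition on the Byzantine sets. Order the subsets by opening time, breaking ties by index and placing unopened subsets last. Each next subset in this order is determined by the labels found on its predecessors. The label positions can therefore be reconstructed from their ranks in this order. So the map from positions to ranks is a bijection of $\{1,\dots,N\}^\mu$, and the ranks are independent and uniform.

If $Y\ge N^{0.9}/4$ and every label is opened, all ranks are at most $N-N^{0.9}/4$. This has probability at most
$$(1-N^{-0.1}/4)^\mu\le e^{-3}.$$
Thus all labels are opened with probability at most $0.1+e^{-3}<1/4$.

Combining this with (6) gives $\Pr(\mathcal U)\le0.01+0.1+1/4+o(1)\le1/2$ in both cases. This completes Step 3 and the proof. ∎
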